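\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title{Activations, Sensitivity, and One-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy, Steifer and Wa{\l}\k{e}ga proved that a one-layer transformer with a ReLU feed-forward network has average sensitivity at most $\sqrt n(\log n)^{O(1)}$, and so cannot compute PARITY. The recent proof of the asymptotic Gotsman--Linial conjecture removes the logarithms. This route passes through polynomials, and it does not cover GELU, SwiGLU, the sigmoid or $\tanh$.

We prove the optimal bound $O(\sqrt n)$ for all these activations, and more generally for any network built from arithmetic, comparisons and a fixed chain of Pfaffian functions. We assume nothing about weights, positional encodings, precision or margin. The bound is explicit: a one-layer transformer of size $s$ has average sensitivity at most $2^{O(s^2\log s)}\sqrt n$. Hence even approximating PARITY requires size $\Omega(\sqrt{\log n/\log\log n})$, while size $O(\log n)$ is enough to compute it. At constant size, predicting PARITY takes $\frac12\log_2n\pm O(1)$ bits of chain of thought. The proof rests on a new Littlewood--Offord inequality for boundaries of Pfaffian sets.
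\end{abstract}

\section{Introduction}

Suppose that a network keeps failing on some task, and a theorem explains why: no choice of weights solves it. Before adding layers, one would like to know which part of the model is to blame. If the proof needs ReLU, then perhaps a different activation is all that is missing. Activations can matter in this way. Two smooth gates can compute Boolean functions that require $\Omega(\log n)$ threshold gates~\cite{ds}.

We study this question for transformers and for PARITY, the sum of $n$ input bits modulo 2. Hahn~\cite{hahn} showed that unique hard attention cannot compute PARITY, and Chiang and Cholak~\cite{cc} computed it with two softmax layers. Kozachinskiy, Steifer and Wa{\l}\k{e}ga~\cite{ksw} then ruled out one softmax layer followed by a ReLU network. By quantifier elimination, its output depends only on the signs of $O(1)$ polynomials of degree $O(1)$. A theorem of Kane~\cite{kane} bounds the average sensitivity of such a function by $\sqrt n(\log n)^{O(1)}$, whereas that of PARITY is $n$.

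A preprint of OpenAI~\cite{openai} has since shown that the sign of a degree-$d$ polynomial has average sensitivity at most $8d\sqrt n$. Used in place of Kane's theorem, it improves the bound of~\cite{ksw} to $O(\sqrt n)$ whenever the network after the attention, which we call the \emph{read-out}, is semialgebraic. In another direction, Hsu~\cite{hsu} proved that $H$ heads with a rational read-out of degree $p$ need $Hp\ge n/4$ for PARITY, and extended this to ReLU networks with a margin. Rajaraman, Sundaram and Tesfaye~\cite{rst} found the exact number of heads for a linear read-out.

However, GELU and SwiGLU are transcendental, and for such activations less is known. Siu, Roychowdhury and Kailath~\cite{srk} obtained lower bounds for PARITY by approximating sigmoids with rational functions. Li, Reichman, Williams and Wu~\cite{lrww} bounded the average sensitivity of constant-depth sigmoid circuits with polynomially bounded weights. Attention falls outside this regime, since softmax turns polynomial positional encodings into exponential weights. Arguments based on VC dimension do allow arbitrary weights, both for sigmoid circuits~\cite{km,koiran} and for transformers~\cite{dooley}. But, as noted in~\cite{ksw}, PARITY has constant VC dimension under every split of its input. We know of no earlier result that excludes a one-layer GELU transformer for PARITY.

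\paragraph{Our results.}
We show that a one-layer transformer of size $s$ with Pfaffian activations has average sensitivity at most $2^{O(s^2\log s)}\sqrt n$ (Theorem~\ref{thm:main}). The read-out may have any depth, and may use layer normalization, gating and hard thresholds. The same bound holds for feed-forward networks with $s$ nonlinear gates and arbitrary real weights. We deduce a size lower bound for PARITY and a tight bound on the length of a chain of thought.

The dependence on $n$ is optimal. The dependence on $s$ must be at least exponential, and we leave open whether $s^2\log s$ can be replaced by $s$. For the restricted read-outs of~\cite{hsu,rst}, the size bounds proved there remain stronger than ours.

Our proof uses neither~\cite{kane} nor~\cite{openai}. Instead, we bound the probability that a random signed sum of vectors lands \emph{near} the decision boundary of the read-out. Fox, Kwan and Spink~\cite{fks} and Grebennikov and Kwan~\cite{gk} bounded the probability of landing exactly \emph{on} an o-minimal or algebraic set. Lezeau and Lotz~\cite{ll} bounded the volume of neighbourhoods of Pfaffian sets. Like~\cite{gk}, we group vectors into disjoint bases and split the space into two parts by an iterative procedure. Their splitting reflects additive structure, while ours reflects how quickly the vectors shrink. We also use the Fourier method of Esseen and Hal\'asz~\cite{halasz} and the antichain argument of Erd\H{o}s~\cite{erdos}.

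\paragraph{Organization of the paper.}
Section~\ref{sec:background} describes the model. Section~\ref{sec:main} states the sensitivity bound and reduces it to a Littlewood--Offord inequality, which we prove in Section~\ref{sec:lo}. Two supporting lemmas are proved in the Appendix.

\section{Background}\label{sec:background}

\paragraph{Basic Notation.}
We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball. A set is \emph{null} if it has measure zero; the space $\R^0$ is a single point of measure one. A set $S$ \emph{cuts} a set $K$ if $K$ has a point in $S$ and a point outside $S$. In that case $S$ also cuts every superset of $K$.

\paragraph{Activations and Circuits.}
Analytic functions $\phi_1,\dots,\phi_c\colon\R\to\R$ form a \emph{Pfaffian chain} if each $\phi_i'(t)$ is a polynomial in $t,\phi_1(t),\dots,\phi_i(t)$. We fix any such chain that starts with $e^t$, $e^{-t^2}$, $\operatorname{erf}(t)$. Implied constants may depend on this chain.

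A \emph{circuit of size $s$} is a sequence of $s$ gates. Each gate computes one of
\[
ab,\qquad a/b,\qquad \sqrt a,\qquad \ln a,\qquad \mathrm{ReLU}(a),\qquad \mathbb I\{a>0\},\qquad \phi_i(a),
\]
where $a,b$ are affine combinations, with arbitrary real coefficients, of the inputs and the earlier gates. The last gate is the output. All gates must be defined on the inputs under consideration. A GELU, SwiGLU, sigmoid, $\tanh$ or softplus neuron takes $O(1)$ gates. Layer normalization or softmax in dimension $d$ takes $O(d)$ gates.

\paragraph{Transformers.}
On input $x\in\{0,1\}^n$, a \emph{one-layer transformer} with $H$ heads of dimension $d$ forms the head values at the last position:
\begin{equation}\label{eq:heads}
h^{(j)}=\frac{\sum_{i=1}^n\exp\{A^{(j)}_i(x_i,x_n)\}\,V^{(j)}_i(x_i)}{\sum_{i=1}^n\exp\{A^{(j)}_i(x_i,x_n)\}},\qquad j=1,\dots,H.
\end{equation}
Here $A_i^{(j)}\colon\{0,1\}^2\to\R$ and $V_i^{(j)}\colon\{0,1\}\to\R^d$ are arbitrary functions. A circuit, the \emph{read-out}, then maps $h^{(1)},\dots,h^{(H)},x_n$ to the output bit. The \emph{size} of the transformer is $Hd$ plus the size of the read-out. All parameters may depend on $n$.

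This covers every positional encoding, and both full and causal attention. It also covers residual connections, since the embedding of the last token is affine in $x_n$. A one-layer transformer that computes Boolean functions in the sense of~\cite{ksw} is the special case in which the read-out has $d$ ReLU gates and one comparison of two logits.

\paragraph{Average Sensitivity.}
Let $f\colon\{0,1\}^n\to\{0,1\}$. The \emph{influence} of position $i$ is the probability, over a uniform $x$, that flipping $x_i$ changes $f(x)$. The \emph{average sensitivity} $as(f)$ is the sum of the $n$ influences.

\paragraph{Pfaffian Sets.}
Let $\mathcal P_{\ell,D}$ consist of the functions of $w\in\R^\ell$ that are polynomials of degree at most $D$ in the quantities $w_j$ and $\phi_i(w_j)$. Taking a directional derivative raises the degree by $O(1)$. We need the following case of Khovanskii's bound.

\begin{theorem}[\cite{khov}; see also {\cite[Section 3]{gv}}]\label{thm:khov}
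For $\ell,D\ge1$, the zero set of any $F\in\mathcal P_{\ell,D}$ has at most $2^{O(\ell^2)}D^{O(\ell)}$ connected components.
\end{theorem}

A set $S\subseteq\R^r$ has \emph{format} $(\ell,D)$ if $S=\pi(\{F=0\})$ for some $F\in\mathcal P_{\ell,D}$ and some surjective affine map $\pi\colon\R^\ell\to\R^r$. Such a set also has every larger format, and invertible affine maps preserve formats. If $A$ is an affine subspace, then $S\cap A$, viewed as a subset of $A$, has format $(\ell,2D)$. To see this, use the function $F(w)^2+\operatorname{dist}(\pi w,A)^2$ and compose $\pi$ with the projection onto $A$.

\section{One Layer with Pfaffian Activations Cannot Compute PARITY}\label{sec:main}

We begin by describing the computed function geometrically.

\begin{lemma}\label{lem:structure}
Suppose that a Boolean function $f$ is computed by a circuit of size $s$, or by a one-layer transformer of size $s$ whose last input bit is fixed. Then there are a set $S\subseteq\R^{2s}$ of format $(4s,20)$ and an affine map $y$ such that $f(x)=1$ if and only if $y(x)\in S$.
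\end{lemma}

From this description we obtain our main result.

\begin{theorem}\label{thm:main}
If $f\colon\{0,1\}^n\to\{0,1\}$ is computed by a one-layer transformer or a circuit of size $s\ge2$, then
\[
as(f)\le2^{O(s^2\log s)}\sqrt n.
\]
\end{theorem}

\begin{corollary}\label{cor:parity}
A one-layer transformer of size $s$ agrees with PARITY on at most a $\frac12+2^{O(s^2\log s)}/\sqrt n$ fraction of inputs. In particular, accuracy $0.51$ requires $s=\Omega(\sqrt{\log n/\log\log n})$.
\end{corollary}

\begin{proof}
A function $f$ changes its value on an $as(f)/n$ fraction of the edges of the cube. On every other edge, it agrees with PARITY at exactly one endpoint. So its accuracy is at most $\frac12+\frac{as(f)}{2n}$.
\end{proof}

\begin{remark}\label{rem:tight}
The usual binary search shows how tight these bounds are. One uniform head gives access to $\Sigma=x_1+\dots+x_n$. For an even integer $b$, consider the gates
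\begin{equation}\label{eq:search}
z_j=\mathbb I\Big\{\Sigma-b-\sum_{i<j}2^{t-i}z_i>2^{t-j}-\tfrac12\Big\},\qquad j=1,\dots,t.
\end{equation}
If $b\le\Sigma<b+2^t$, they compute the binary digits of $\Sigma-b$, so $z_t$ is the parity of $x$. Thus size $\log_2n+O(1)$ suffices for PARITY. If $2^t\le\sqrt n$ and the window is placed around $n/2$, then $as(z_t)=\Omega(2^t\sqrt n)$ at size $t+1$.
\end{remark}

\begin{remark}
Some condition on the activations is needed. With a cosine gate, one head computes $\cos(\pi\Sigma)=(-1)^\Sigma$.
\end{remark}

In a \emph{chain of thought} of length $t$, the transformer is run $t$ times. Each output bit is appended to the input, and the last one is the answer. We let the parameters depend on $n$ and on the step.

\begin{corollary}
For every fixed $s\ge2$, the shortest chain of thought with which a one-layer transformer of size $s$ predicts PARITY with accuracy $0.9$ has length $\frac12\log_2n\pm O_s(1)$.
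\end{corollary}

\begin{proof}
For each of the $2^t-1$ possible strings of previously generated bits, the next bit is a function of $x$ to which Theorem~\ref{thm:main} applies. These functions determine the answer, so its average sensitivity is $O_s(2^t\sqrt n)$. By the proof of Corollary~\ref{cor:parity}, it must be at least $0.8n$.

Conversely, one uniform head and one comparison produce the bit $z_j$ of \eqref{eq:search} at step $j$. By Chebyshev's inequality, a window of length $2^t=O(\sqrt n)$ contains $\Sigma$ with probability at least $0.9$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:structure}}

As observed in~\cite{ksw}, once $x_n$ is fixed, the numerator and denominator in \eqref{eq:heads} are affine in the other bits, because each summand depends on a single bit. So $Hd$ division gates compute the head values, and it suffices to treat circuits.

We turn gates into equations with auxiliary variables, as in~\cite{km}. Introduce a variable $z_j$ for the value of the $j$-th gate and an auxiliary variable $u_j$. Each of the at most $2s$ arguments of the gates is a linear form in $x$ plus an affine function of earlier variables $z_j$. Let $y(x)\in\R^{2s}$ list these linear forms, padded with zeros, and replace them by variables $y_1,\dots,y_{2s}$. A gate with arguments $a,b$ is defined and has value $z$ exactly when some $u$ satisfies the corresponding equations:
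\[
\begin{array}{ll@{\qquad\quad}ll}
ab: & z=ab; & a/b: & z=au,\ \ bu=1;\\
\sqrt a: & z=u^2,\ \ z^2=a; & \ln a: & e^z=a;\\
\mathrm{ReLU}(a): & z(z-a)=0,\ \ 2z-a=u^2; & \phi_i(a): & u=a,\ \ z=\phi_i(u);\\
\mathbb I\{a>0\}: & \multicolumn{3}{l}{\big((z-1)^2+(au^2-1)^2\big)\big(z^2+(a+u^2)^2\big)=0.}
\end{array}
\]
Add the equation $z_s=1$. Summing squares combines all the equations into one, $F=0$, with $F\in\mathcal P_{4s,20}$. Let $S$ be the projection of its solution set to the $y$-coordinates. \qed

\subsection{Deriving Theorem \ref{thm:main} from Lemma \ref{lem:structure}}

From now on, $q=2s\ge4$. For $0\le r\le q$, call a set $S\subseteq\R^r$ \emph{tame} if it has format
\[
\big(4q-2r,\ q^{c_0(q-r+1)}\big),
\]
where $c_0\ge3$ is a constant chosen in Appendix~\ref{app:smooth}. Lower dimensions are allowed larger formats, which leaves room for an induction. Every set of format $(2q,40)$ is tame.

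Let $B_1,\dots,B_k\in\R^{r\times q}$ be matrices of rank $r$, which we call \emph{blocks}. The block $B_j$ defines an ellipsoid $E_j=B_j\B\subseteq\R^r$ and a Euclidean norm
\[
\|\xi\|_j=|B_j^\top\xi|=\max_{v\in E_j}\langle\xi,v\rangle.
\]
The sequence is \emph{nested} if $E_j\subseteq qE_i$ whenever $i\le j$. Equivalently, $\|\xi\|_j\le q\|\xi\|_i$ for all $\xi$. Its \emph{random sum} is $X=\sum_jB_j\epsilon_j$, where the $\epsilon_j\in\{-1,1\}^q$ are independent and uniform. Subsequences of a nested sequence are nested, and so are its images under linear surjections.

\begin{theorem}\label{thm:lo}
There is a constant $c_1$ such that the following holds with $\Delta=q^{c_1q}$. Let $1\le r\le q$, let $S\subseteq\R^r$ be tame, and let $X$ be the random sum of a nested sequence of $k$ blocks in $\R^r$. Then
\[
\Pr[S\text{ cuts }X+qE_k]\le\frac{\Delta^{q+r}}{\sqrt k}.
\]
\end{theorem}

We prove this in Section~\ref{sec:lo}. Let us see how it gives Theorem~\ref{thm:main}. The last bit of a transformer has influence at most 1, so we may fix it. By Lemma~\ref{lem:structure}, after passing to $\pm1$ variables we have
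\[
f(\epsilon)=\mathbb I\Big\{v_0+\sum_i\epsilon_iv_i\in S\Big\},
\]
where $v_i\in\R^q$ and $S$ has format $(2q,20)$. Positions with $v_i=0$ have no influence.

Arrange the other vectors $v_i$, $i\ge1$, greedily. Among the remaining vectors, choose a basis of their span whose parallelepiped has the largest volume, remove it, and repeat. The span can only decrease, so the bases fall into at most $q$ groups, each with a common span.

Consider one group $B_1,B_2,\dots$, identify its span $V$ with $\R^r$, and pad each basis with zero columns to get a block. By Cramer's rule and maximality, for $j\ge i$ each column of $B_j$ has coordinates in $[-1,1]$ with respect to the $i$-th basis. Hence it lies in $\sqrt q\,E_i$. It follows that $E_j\subseteq qE_i$, so the sequence is nested.

Let $v$ be a vector of $B_{k+1}$, where $k\ge1$. Fix all signs except those of $v$ and of $B_1,\dots,B_k$. Let $y_0$ be $v_0$ plus the fixed terms, and let $X$ be the random sum of $B_1,\dots,B_k$. The set $S'=(S-y_0)\cap V$ has format $(2q,40)$ in $V$, so it is tame. If flipping the sign of $v$ changes $f$, then exactly one of the points $X\pm v$ lies in $S'$, and so $S'$ cuts $X+qE_k$. By Theorem~\ref{thm:lo}, the influence of this position is at most $\Delta^{2q}/\sqrt k$. Summing over all groups and bases gives
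\[
as(f)\le q^2\Big(1+\sum_{k=1}^n\frac{\Delta^{2q}}{\sqrt k}\Big)\le2^{O(s^2\log s)}\sqrt n.\tag*{\qed}
\]

\section{A New Littlewood--Offord Inequality}\label{sec:lo}

The difficulty in Theorem~\ref{thm:lo} is that the ellipsoids may shrink at very different rates in different directions. We will separate slow directions from fast ones. In the slow directions, $X$ is spread out much like a Gaussian vector. In the fast directions, $X$ has many successive chances to move away from the boundary of $S$.

We need three lemmas. The first replaces the boundary of a tame set by the image of a manifold. It is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
There is $\kappa=q^{O(q^2)}$ with the following property. Let $S\subseteq\R^r$ be tame, $r\ge1$, and let $\mathcal K$ be a finite family of convex sets, each cut by $S$. Then there are a compact smooth $(r-1)$-dimensional manifold $M$ without boundary and smooth maps $\pi\colon M\to\R^r$ and $\nu\colon M\to\R^r\setminus\{0\}$ such that:
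\begin{enumerate}
\item[(a)] The set $\pi(M)$ meets every member of $\mathcal K$.
\item[(b)] At each point of $M$, the vector $\nu$ is orthogonal to the image of the differential of $\pi$.
\item[(c)] Let $M'\subseteq M$ be defined by finitely many equations and at most one non-strict inequality, all polynomial of degree at most 2 in $(\pi,\nu)$. Alternatively, let $M'$ be the critical set of $(\pi_1,\dots,\pi_{r-1})$. Then $M'$ has at most $\kappa$ components, and $\psi\pi(M')$ is tame for every linear surjection $\psi\colon\R^r\to\R^p$ with $p<r$.
\end{enumerate}
\end{lemma}

The second lemma treats the case in which all directions are slow. It is proved in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:slow}
Let $1\le a\le q$ and $\kappa\ge1$. Let $Z\subseteq\R^a$ be a null set whose intersection with each affine subspace has at most $\kappa$ components. Let $X$ be the random sum of a nested sequence of $m$ blocks in $\R^a$ with $E_1\subseteq m^{8q}E_m$. Then
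\[
\Pr[X\in Z+q^3E_m]\le q^{O(q)}\kappa/\sqrt m.
\]
\end{lemma}

The third lemma separates the directions.

\begin{lemma}\label{lem:split}
Consider a nested sequence of $k\ge3q^2$ blocks in $\R^r$. Let $L\ge2$ be an integer with $m_0=\lfloor(k-1)/L^{r+1}\rfloor\ge1$. Then there are an integer $m\ge m_0$, indices $t_i=t_0+im\in\{1,\dots,k\}$ for $i=0,\dots,L$, and a decomposition $\R^r=U\oplus W$ such that
\begin{align}
\|u\|_{t_0}&\le k^{3r}\|u\|_{t_L}&&\text{for all }u\in U,\label{eq:slow}\\
\|w\|_{t_{i-1}}&\ge k^2\|w\|_{t_i}&&\text{for all }w\in W\text{ and }i=1,\dots,L.\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}
At step $e=0,1,\dots$ we keep an $e$-dimensional subspace $U$ and an interval $[t_0,t_L]$ of length $m_0L^{r+1-e}$ such that $\|u\|_{t_0}\le k^{3e}\|u\|_{t_L}$ on $U$. Initially $U=\{0\}$ and $t_0=1$. Divide the interval into $L$ equal parts by points $t_i$. Let $W$ be the orthogonal complement of $U$ with respect to $\|\cdot\|_{t_L}$. If \eqref{eq:fast} holds, we stop. This happens at the latest when $e=r$.

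Otherwise, $\|w\|_{t_{i-1}}<k^2\|w\|_{t_i}$ for some $i$ and some nonzero $w\in W$. Take any $\xi=u+\lambda w$ with $u\in U$ and $\lambda\in\R$. For $j\in\{t_{i-1},t_i\}$, nestedness and orthogonality give
\[
\|u\|_j\le q\|u\|_{t_0}\le qk^{3e}\|u\|_{t_L}\le qk^{3e}\|\xi\|_{t_L}\le q^2k^{3e}\|\xi\|_{t_i}.
\]
Therefore
\[
\|\xi\|_{t_{i-1}}\le\|u\|_{t_{i-1}}+k^2\big(\|\xi\|_{t_i}+\|u\|_{t_i}\big)\le3q^2k^{3e+2}\|\xi\|_{t_i}\le k^{3(e+1)}\|\xi\|_{t_i}.
\]
We continue with the subspace $U+\R w$ and the interval $[t_{i-1},t_i]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lo}]
We use induction on $r$, assuming the theorem in dimensions $1,\dots,r-1$. For $r=1$ nothing is assumed. The constant $c_1$ is taken large, independently of $q$ and $r$. We may suppose that
\begin{equation}\label{eq:klarge}
k\ge\Delta^{2(q+r)},
\end{equation}
since otherwise the bound exceeds 1. Put $N=56q^3$ and apply Lemma~\ref{lem:split} with $L=2N+1$. Since $L^{r+1}=q^{O(q)}$, we get $m\ge k/\Delta\ge\sqrt k$.

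Fix the signs of all blocks with indices outside $(t_0,t_L]$, and translate $S$ to absorb their sum. Let $Y$ be the random sum of the blocks in $(t_0,t_{2N}]$. Let $Y'$ be the random sum of the $m$ blocks in $(t_{2N},t_L]$, which we call \emph{final}. Put $K=q^2E_{t_L}$, so that $qE_k\subseteq K$.

Apply Lemma~\ref{lem:smooth} to those of the finitely many possible sets $Y+Y'+K$ that $S$ cuts. The set $Z=\pi(M)$ is compact and null. It suffices to bound the probability of the event
\[
\mathcal E=\{Y+Y'+K\text{ meets }Z\}.
\]
For $j\ge i$ we have $B_j\epsilon_j\in q^2E_i$. Hence $Y'+K\subseteq(kq^2+q^3)E_{t_{2N}}$. So the open ellipsoid
\[
R=Y+k^{3/2}\operatorname{int}E_{t_{2N}}
\]
contains $Y+Y'+K$ for every value of $Y'$.

\medskip\noindent\textbf{Claim.}
\emph{Let $p<r$, and let $\psi\colon\R^r\to\R^p$ be a linear surjection whose rows lie in $W$. Fix at most $k^{6q^2}$ tame subsets of $\R^p$. With probability at least $1-1/k$, none of them cuts $\psi R$.}
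\medskip

For $p=0$ there is nothing to prove. Let $p\ge1$, and let $S'$ be one of the sets. For $i=1,\dots,N$, let $Y_i$ be the random sum of the blocks in $(t_0,t_{2i}]$. Then
\[
R\subseteq Y_i+(kq^2+k^{3/2}q)E_{t_{2i}}\subseteq Y_i+k^2E_{t_{2i}}.
\]
By \eqref{eq:fast}, $k^2\psi E_{t_{2i}}\subseteq\psi E_{t_{2i-1}}$. So if $S'$ cuts $\psi R$, then all the events
\[
\mathcal A_i=\{S'\text{ cuts }\psi Y_i+q\,\psi E_{t_{2i-1}}\},\qquad i=1,\dots,N,
\]
occur. Condition on the signs of all blocks outside $(t_{2i-2},t_{2i-1}]$. This determines $\mathcal A_1,\dots,\mathcal A_{i-1}$. The induction hypothesis applies to a translate of $S'$ and to the images under $\psi$ of the $m$ remaining blocks. Together with \eqref{eq:klarge}, it bounds the conditional probability of $\mathcal A_i$ by
\[
\frac{\Delta^{q+r-1}}{\sqrt m}\le\Big(\frac{\Delta^{2(q+r)-1}}{k}\Big)^{1/2}\le k^{-1/(4(q+r))}\le k^{-1/(8q)}.
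\]
Thus $S'$ cuts $\psi R$ with probability at most $k^{-N/(8q)}=k^{-7q^2}$. A union bound proves the Claim.

\medskip
In each of the two cases below, we apply the Claim to a family of sets that does not depend on $Y$. We call $Y$ \emph{good} if none of these sets cuts $\psi R$, and we show that
\begin{equation}\label{eq:goal}
\Pr[\mathcal E\mid Y]\le q^{O(q)}\kappa/\sqrt m\qquad\text{for every good }Y.
\end{equation}
This gives $\Pr[\mathcal E]\le1/k+q^{O(q)}\kappa\sqrt{\Delta/k}$. The implied constant and $\kappa=q^{O(q^2)}$ do not depend on $c_1$. As $\Delta^q=q^{c_1q^2}$, the bound is at most $\Delta^{q+r}/\sqrt k$ for large $c_1$, which completes the induction.

\paragraph{Case 1: some direction is slow.}
Suppose that $a=\dim U\ge1$. Let the rows of $\chi\colon\R^r\to\R^a$ be a basis of $U$ that is orthonormal for $\|\cdot\|_{t_L}$. Let the rows of $\psi\colon\R^r\to\R^{r-a}$ be a basis of $W$. Then $(\chi,\psi)$ is a linear isomorphism, and $\chi E_{t_L}=\B$. By \eqref{eq:slow},
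\begin{equation}\label{eq:ratio}
\chi E_j\subseteq qk^{3r}\B\subseteq m^{8q}\B\qquad\text{for }j\ge t_0.
\end{equation}
By the first inclusion, all the possible sets $\chi(Y+Y'+K)$ lie in $k^{4q}\B$. Cover this ball by at most $(3k^{4q})^a\le k^{6q^2}$ closed unit balls $Q$. By Lemma~\ref{lem:smooth}(c), the sets
\[
S_Q=\psi\big(Z\cap\chi^{-1}(Q)\big)
\]
are tame. We apply the Claim to them.

Fix a good $Y$. The set $Z$ is null and $\psi R$ has positive measure. So by Fubini's theorem there is $z_0\in\psi R$ for which the slice
\[
Z_0=\chi\big(Z\cap\psi^{-1}(z_0)\big)\subseteq\R^a
\]
is null. Each affine section of $Z_0$ is a continuous image of a subset of $M$ defined by affine equations in $\pi$. Hence it has at most $\kappa$ components.

Suppose that $\mathcal E$ occurs. Take $\zeta\in Z\cap(Y+Y'+K)$ and a ball $Q$ containing $\chi\zeta$. Then $\psi\zeta\in S_Q\cap\psi R$. Since $S_Q$ does not cut $\psi R$, it also contains $z_0$. This means that $Z_0$ meets $Q$. Consequently,
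\[
\chi Y'\in Z_0-\chi Y+(q^2+2)\B\subseteq Z_0-\chi Y+q^3\chi E_{t_L}.
\]
The set $Z_0-\chi Y$ does not depend on $Y'$. By \eqref{eq:ratio}, Lemma~\ref{lem:slow} applies to the images of the final blocks under $\chi$, and gives \eqref{eq:goal}.

\paragraph{Case 2: all directions are fast.}
Suppose that $W=\R^r$, and let $\psi$ be the projection to the first $r-1$ coordinates. Let $M_0$ be the critical set of $\psi\pi$. For each final block $B_j$ and each of its columns $v$, let
\[
M_{j,v}=\{w\in M:\langle\nu(w),v\rangle^2=\theta\|\nu(w)\|_j^2\}.
\]
We choose $\theta\in(1/q^2,1/q)$ so that all these sets are null in $M$. This is possible because $\nu$ never vanishes: different values of $\theta$ give disjoint sets, so only countably many values fail. The images $\psi\pi(M_{j,v})$ are then null, and so is $\psi\pi(M_0)$ by Sard's theorem. These are at most $qk+1$ sets, all tame by Lemma~\ref{lem:smooth}(c). We apply the Claim to them.

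Fix a good $Y$ and put $\Omega=\psi R$. A null set that does not cut the open set $\Omega$ is disjoint from it. So over $\Omega$ the map $\psi\pi$ is a proper local diffeomorphism, and hence a finite covering, possibly empty. Since $\Omega$ is convex, the part of $M$ over $\Omega$ is a disjoint union of images of smooth sections $\sigma\colon\Omega\to M$. There are at most $\kappa$ sections, by Lemma~\ref{lem:smooth}(c) applied to a fibre.

For a section $\sigma$, write $\pi\sigma(y)=(y,g(y))$, and define $\Gamma(y,z)=z-g(y)$ on $R$. If $\mathcal E$ occurs, then one of these functions $\Gamma$ has a zero in $Y+Y'+K$. Fix one of them.

By Lemma~\ref{lem:smooth}(b), the nonzero vectors $\nabla\Gamma(y,z)$ and $\nu(\sigma(y))$ are both normal to the graph of $g$, so they are proportional. The section avoids every $M_{j,v}$. Thus the ratio $\langle\nabla\Gamma,v\rangle^2/\|\nabla\Gamma\|_j^2$ never equals $\theta$ on $R$. These ratios sum to 1 over the $q$ columns of $B_j$. So one of them exceeds $\theta$ at some point of $R$, and by continuity on all of $R$. Each final block therefore contains, up to sign, a column $u_j$ with
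\begin{equation}\label{eq:monotone}
\langle\nabla\Gamma,u_j\rangle>q^{-1}\|\nabla\Gamma\|_j\ge q^{-2}\|\nabla\Gamma\|_{t_L}\qquad\text{everywhere on }R.
\end{equation}

Fix all signs except those of the $m$ vectors $u_j$. Identify a choice of these $m$ signs with the set $I$ of indices that receive $+1$. Let $\mathcal F$ be the family of sets $I$ for which $\Gamma$ has a zero in $Y+Y'+K$. Suppose that $I\subsetneq I'$ both belong to $\mathcal F$, with zeros $\zeta,\zeta'\in R$. Then
\[
\zeta'-\zeta\in2\sum_{j\in I'\setminus I}u_j+2q^2E_{t_L}.
\]
By Rolle's theorem and \eqref{eq:monotone}, at some point of the segment $[\zeta,\zeta']$ we have
\[
0=\langle\nabla\Gamma,\zeta'-\zeta\rangle>\big(2q^{-2}|I'\setminus I|-2q^2\big)\|\nabla\Gamma\|_{t_L}.
\]
Hence $|I'\setminus I|<q^4$. Sorting the members of $\mathcal F$ by their size modulo $q^4$ thus splits $\mathcal F$ into $q^4$ antichains. By Sperner's theorem, each has at most $\binom{m}{\lfloor m/2\rfloor}\le2^m/\sqrt m$ members. Summing over the sections, we get $\Pr[\mathcal E\mid Y]\le q^4\kappa/\sqrt m$, which proves \eqref{eq:goal}.
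\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Write $S=\pi(\{F=0\})$ with $F\in\mathcal P_{\ell,D}$, where $\ell=4q-2r$ and $D=q^{c_0(q-r+1)}$. For each $K\in\mathcal K$, choose a point $y_K\in K\setminus S$ and a zero $w_K$ of $F$ with $y'_K=\pi w_K\in K$. Take $\rho$ larger than every $|w_K|$, and define on $\R^{\ell+1}$
\[
G(w,w_0)=F(w)^2+(|w|^2+w_0^2-\rho^2)^2.
\]
Extend $\pi$ by ignoring $w_0$. Since $\pi$ is surjective, there are affine coordinates $(y,u)\in\R^r\times\R^{\ell+1-r}$ in which $\pi(y,u)=y$. Put
\[
\mu_\eta(y)=\min_u\big(G(y,u)-\langle\eta,u\rangle\big).
\]
The function $G$ grows at least as the fourth power of the norm. So the minimum is attained, and it is continuous in $(\eta,y)$. We have $\mu_0(y_K')=0<\mu_0(y_K)$. Therefore the pairs $(\varepsilon,\eta)$ with
\[
\mu_\eta(y'_K)<\varepsilon<\mu_\eta(y_K)\qquad\text{for all }K\in\mathcal K
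\]
form a nonempty open set. By Sard's theorem, this set contains a regular value $(\varepsilon,\eta)$ of the map
\[
\Psi=(\Psi_0,\Psi_1,\dots,\Psi_{\ell+1-r})=\big(G-\langle u,\nabla_uG\rangle,\ \nabla_uG\big).
\]
Define
\[
M=\Psi^{-1}(\varepsilon,\eta)=\{G-\langle\eta,u\rangle=\varepsilon,\ \nabla_uG=\eta\},\qquad\nu=\nabla_yG.
\]
Then $M$ is a smooth manifold of dimension $r-1$. It is compact by the growth of $G$.

For (a), continuity gives a point $y\in[y'_K,y_K]\subseteq K$ with $\mu_\eta(y)=\varepsilon$. If $u$ attains this minimum, then $(y,u)\in M$.

For (b), differentiation gives
\[
d\Psi_0+\sum_{i\ge1}u_i\,d\Psi_i=\langle\nu,dy\rangle.
\]
At a point of $M$, the forms $d\Psi_0,d\Psi_1,\dots$ are linearly independent and vanish on the tangent space. So $\nu\ne0$, and $\langle\nu,dy\rangle$ vanishes on the tangent space.

For (c), return to the original coordinates. The components of $\Psi$, $\pi$ and $\nu$ belong to $\mathcal P_{\ell+1,O(D)}$. The critical set of $(\pi_1,\dots,\pi_{r-1})$ on $M$ is defined by the vanishing of the Jacobian determinant of $(\Psi,\pi_1,\dots,\pi_{r-1})$, which has degree $O(qD)$. An inequality $P\ge0$ can be written as $P=\tau^2$ with one new variable $\tau$. Summing squares, we find that in every case $M'$ is the projection of the zero set of a function in $\mathcal P_{\ell+2,O(qD)}$.

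The implied constant depends only on the chain. So we can choose $c_0$ to make this degree at most $q^{c_0}D$. Then $\psi\pi(M')$ has format $(\ell+2,q^{c_0}D)$, and hence is tame in any dimension $p<r$. Finally, $\ell+2\le4q$ and $q^{c_0}D\le q^{c_0(q+1)}$. By Theorem~\ref{thm:khov}, $M'$ has at most $q^{O(q^2)}$ components. \qed

\section{Proof of Lemma \ref{lem:slow}}\label{app:slow}

We may assume that $m\ge q^{Cq}$ for a large constant $C$, since otherwise the bound is trivial.

\paragraph{Passing to comparable blocks.}
For every $j$ we have $E_1\subseteq qm^{8q}E_j$, so $\operatorname{vol}E_1/\operatorname{vol}E_j\le m^{9q^2}$. Put $h=\lfloor(m-1)/(180q^2)\rfloor$, and consider $90q^2$ consecutive intervals of length $2h$, starting at 1. One of them, $[b,b+2h]$, satisfies
\[
\operatorname{vol}E_b/\operatorname{vol}E_{b+2h}\le m^{1/10}.
\]
In coordinates where $E_{b+2h}=\B$, all semi-axes of $E_b$ are at least $1/q$. Hence all are at most $q^{a-1}m^{1/10}$. For any $i,j$ in the interval, nestedness now gives $E_i\subseteq q^{a+1}m^{1/10}E_j\subseteq h^{1/8}E_j$.

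Keep the blocks $b+1,\dots,b+2h$ and renumber them $1,\dots,2h$. Fix the other signs and translate $Z$ accordingly. From now on, $X$ is the random sum of the kept blocks, and it suffices to bound $\Pr[X\in Z+q^4E_{2h}]$. Change coordinates linearly so that $\sum_j\|\xi\|_j^2=|\xi|^2$ for all $\xi$. For all $i,j$ we have
\begin{equation}\label{eq:norms}
\|\xi\|_i\le h^{1/8}\|\xi\|_j\qquad\text{and}\qquad\|\xi\|_j\le q|\xi|/\sqrt j,
\end{equation}
where the second bound follows from $j\|\xi\|_j^2\le q^2\sum_{i\le j}\|\xi\|_i^2$. In particular, $q^4E_{2h}\subseteq\delta\B$ for $\delta=q^5/\sqrt h\le1$.

\paragraph{Small cubes are unlikely.}
Write $X=X'+X''$, where $X'$ collects the odd blocks and $X''$ the even ones. Let $\sigma'$ and $\sigma''$ be the sums of $\|\xi\|_j^2$ over odd and even $j$. Nestedness and \eqref{eq:norms} give
\[
\sigma''\le q^2\sigma',\qquad\sigma'\le\|\xi\|_1^2+q^2\sigma''\le(1+q^2)\sigma''.
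\]
So both sums are at least $|\xi|^2/(2q^2)$.

Let $\varphi(\xi)=\prod_v\cos\langle\xi,v\rangle$ be the characteristic function of either half, where $v$ runs over its columns. Let $\xi\in[-1/\delta,1/\delta]^a$. We use the inequality $|\cos t|\le e^{-t^2/2}$ for $|t|\le1$.
\begin{itemize}
\item If $\|\xi\|_j\le1$ for all $j$, then $|\varphi(\xi)|\le\exp(-|\xi|^2/(4q^2))$.
\item Otherwise, \eqref{eq:norms} gives $h^{-1/8}\le\|\xi\|_j\le1$ for all $j>h$. Each half has at least $h/3$ such blocks, so $|\varphi(\xi)|\le\exp(-h^{3/4}/6)$.
\end{itemize}
Thus the integral of $|\varphi|$ over $[-1/\delta,1/\delta]^a$ is at most $q^{O(q)}+h^q\exp(-h^{3/4}/6)=q^{O(q)}$.

By Esseen's inequality, any axis-parallel cube of side $2\delta$ has probability at most $(2\delta)^a$ times this integral. Indeed, the function
\[
t\mapsto\int_{-1/\delta}^{1/\delta}\delta(1-\delta|\omega|)e^{\mathrm i\omega t}\,d\omega=\Big(\frac{\sin(t/2\delta)}{t/2\delta}\Big)^2
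\]
is nonnegative, and is at least $1/2$ on $[-\delta,\delta]$. One multiplies translates of it over the coordinates and takes expectations. Consequently, each of $X'$ and $X''$ lies in a given axis-parallel cube of side $3\delta$ with probability at most $q^{O(q)}\delta^a$.

If $|X|_\infty\ge t$, then one of the halves has $\ell_\infty$-norm at least $t/2$. Each coordinate of a half has variance at most 1, so by Hoeffding's inequality this has probability at most $2ae^{-t^2/8}$ for each half. Condition on that half and apply the cube bound to the other. For every axis-parallel cube $Q$ of side $3\delta$ and every $t\ge0$, we get
\begin{equation}\label{eq:cube}
\Pr[X\in Q,\ |X|_\infty\ge t]\le q^{O(q)}\delta^ae^{-t^2/8}.
\end{equation}

\paragraph{Few cubes meet $Z$.}
We use the classical counting argument of Vitushkin (see~\cite{yc}). Take a grid of closed cells of side $\delta$ with no vertex in $Z$. A random shift achieves this, because $Z$ is null. Fix an integer $t\ge0$, and consider the cells that lie in $[-t-3,t+3]^a$ and meet $Z$.

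In each such cell, choose a face $\Phi$ of least dimension that meets $Z$, possibly the cell itself. Its dimension is at least 1, and $Z$ avoids its relative boundary. So $Z\cap\Phi$ is both open and closed in $Z\cap A$, where $A$ is the affine hull of $\Phi$. Hence the relative interior of $\Phi$ contains a component of $Z\cap A$. It follows that at most $\kappa$ chosen faces have the same hull $A$. There are at most $2^a(7(t+1)/\delta)^{a-1}$ possible hulls, and each face belongs to at most $2^a$ cells. So the number of cells under consideration is at most
\[
28^a\kappa\big((t+1)/\delta\big)^{a-1}.
\]

If $X\in Z+\delta\B$ and $t\le|X|_\infty<t+1$, then $X$ lies in the cube of side $3\delta$ concentric with one of these cells. By \eqref{eq:cube},
\[
\Pr[X\in Z+\delta\B]\le q^{O(q)}\kappa\delta\sum_{t\ge0}(t+1)^{a-1}e^{-t^2/8}\le q^{O(q)}\kappa/\sqrt m.\tag*{\qed}
\]

\end{document}
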